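# On Sex, Multiplicative Weights, and the Choice of Equilibrium

Claude

*Autonomous unpublished manuscript*

> *"A very small cause which escapes our notice determines a considerable effect that we cannot fail to see."*
> —Henri Poincaré, 1908

**Abstract.** Meir and Parkes [2015] showed that each generation of sexual reproduction is a step of a multiplicative weights algorithm for correlated strategies. They left open whether the population also follows the ordinary algorithm (MWUA), run independently by each gene, when the selection strength $s$ is small relative to the recombination rate $r$.

We show that in the long run no fixed ratio $s/r$ is small enough, and that the failure is typical. Start both processes from the uniform distribution on a random $n\times m$ fitness matrix, where $n=\lceil m^\kappa\rceil$ and $1<\kappa<2$. The probability that they converge to the same genotype tends to one if $\frac{s(1-r)}{r}\sqrt{\ln n}\to0$, and to zero if this quantity diverges. We compute the limit throughout the critical window.

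The proof identifies the genotype that sex selects. It is the one that MWUA selects in a different game, obtained by applying an explicit Möbius transformation to every fitness value.

## 1 Introduction

Chastain, Livnat, Papadimitriou and Vazirani [2014] proposed to view genes as players in an identical interest game who learn by multiplicative weights. Their argument treats the population as a product distribution. Meir and Parkes [2015] observed that selection creates correlation, and proved an exact correspondence in which each allele is credited with its *conditional* expected fitness.

As Meir and Parkes stress, this correspondence concerns one step at a time. If each gene runs MWUA on its own, the resulting trajectory may separate from that of the population. They give a $2\times2$ matrix and an initial state from which the two reach different equilibria. They also report that such examples become rarer and more fragile as $s/r$ decreases, and suggest that an approximation bound in terms of $s/r$ may hold.

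One might therefore expect that a small ratio $s/r$ lets MWUA predict the outcome of evolution, apart from exceptional instances. We ask how small the ratio must be, using the distribution over fitness matrices from Meir and Parkes' simulations.

### 1.1 Our Contribution

Our main result (Theorem 4) is a lower bound on the recombination needed, together with a matching upper bound. On large rectangular random matrices, sex and MWUA choose the same genotype with probability tending to one if and only if
$$\frac{s(1-r)}{r}=o\!\left(\frac1{\sqrt{\ln n}}\right).$$
For every fixed $r<1$ and every fixed small $s>0$, they choose different genotypes on almost all matrices. Neither the matrix nor the initial state needs to be tuned.

We also show how to repair the prediction (Corollary 2). Throughout the range $s\le c_0r$, where $c_0$ is an absolute constant, sex agrees with MWUA played on a transformed matrix. Both results follow from an exact rule for the equilibrium that the population reaches (Theorem 2). They hold whether selection acts before or after recombination.

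### 1.2 Related Work

Nagylaki [1993] proved that under weak selection the population is close to its product approximation for $O(1/s)$ generations. Nagylaki, Hofbauer and Brunovský [1999] proved convergence for a fixed generic landscape as $s\to0$. Mehta, Panageas and Piliouras [2015] showed that MWUA in a generic two-player identical interest game converges to a pure equilibrium from almost every start. These results do not determine which equilibrium of a large game is chosen. For best response dynamics in random games, that question was studied by Collevecchio et al. [2024].

Strong correlation is known to change the dynamics qualitatively. Neher and Shraiman [2009] describe a transition from selection on alleles to selection on genotypes. Weissman [2026] finds stable polymorphism, cycles and chaos with three or more loci. Our separation uses two loci and persists as $s/r\to0$.

We borrow several ideas. Proposition 1 weights creatures by their reproductive value [Fisher, 1930], and a similar resolvent appears in Neher and Shraiman's analysis. The early dynamics resemble Derrida's [1981] random energy model. We control feedback by a version of the cavity method [Mézard et al., 1987]. The function $\Psi$ in Theorem 4 is the concurrence probability of the extreme value law of Hüsler and Reiss [1989], computed by Dombry, Ribatet and Stoev [2018].

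## 2 Definitions

### 2.1 Population dynamics

We consider a haploid with two genes. The first has $n$ alleles (rows), and the second has $m$ alleles (columns). Genotype $(i,j)$ has fitness $w_{ij}$. In generation $t$ the population has distribution $P^t=(p^t_{ij})$, marginals $\mathbf x^t,\mathbf y^t$, and average fitness $\overline w^t$.

Selection and recombination act by
$$(\mathcal SP)_{ij}=w_{ij}p_{ij}/\overline w,\qquad (\mathcal RP)_{ij}=rx_iy_j+(1-r)p_{ij}.$$
The *SR dynamics* is $P^{t+1}=\mathcal{RS}P^t$, and the *RS dynamics* is $P^{t+1}=\mathcal{SR}P^t$. Since $\mathcal R$ preserves marginals, under SR we have
$$x_i^{t+1}=\frac1{\overline w^t}\sum_jp_{ij}^tw_{ij},\qquad p_{ij}^{t+1}=rx_i^{t+1}y_j^{t+1}+(1-r)\frac{w_{ij}p_{ij}^t}{\overline w^t}.\tag{1}$$

### 2.2 Multiplicative updates

By MWUA we mean the independent, parameter-free updates
$$x_i^{t+1}\propto x_i^t\sum_jy_j^tw_{ij},\qquad y_j^{t+1}\propto y_j^t\sum_ix_i^tw_{ij}.$$
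From a product distribution, this is the SR dynamics with $r=1$. We therefore allow all $r\in(0,1]$, although biologically $r\le1/2$. All processes start from the uniform distribution.

### 2.3 Random fitness matrices

Fix $\kappa\in(1,2)$ and let $n=\lceil m^\kappa\rceil$. Set $w_{ij}=1+sa_{ij}$, where the $a_{ij}$ are independent with law $\nu_*$ on $[-1,1]$. We assume that $\nu_*$ has a density with values in $[1/4,1]$. The *uniform model* is the case where $\nu_*$ is uniform.

The parameters $s,r,\nu_*$ may depend on $m$, subject to
$$m^{-O(1)}\le s\le c_0r,\tag{2}$$
where $c_0>0$ is a sufficiently small absolute constant. We write $\epsilon=s/r$. An event holds *w.h.p.* if its probability tends to one as $m\to\infty$.

We use the following result of Zaitsev [1987], in its coupling form.

**Gaussian coupling.** *Let $S$ be a sum of independent centered random vectors in $\mathbb R^2$, each of norm at most $b$. For every $u>0$, $S$ can be coupled with a centered Gaussian $Z$ of the same covariance so that $\Pr(|S-Z|>u)\le Ce^{-cu/b}$, with absolute constants.*

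In particular, standardized sums of bounded variables along all $n$ rows are w.h.p. within $m^{-1/3}$ of Gaussians that are independent across rows.

## 3 Analysis of the SR dynamics

We begin with an identity that holds for any fitness matrix with entries in $[1-s,1+s]$. For $\lambda>(1-r)(1+s)$, define
$$h_{ij}=\frac{rw_{ij}}{\lambda-(1-r)w_{ij}}.$$
Following Meir and Parkes, we distinguish the conditional payoff $\underline h_i^t=\sum_jp^t_{ij}h_{ij}/x_i^t$ from the independent payoff $\overline h_i^t=\sum_jy_j^th_{ij}$.

**Proposition 1.** *Under the SR dynamics,*
$$x_i^{t+1}\underline h_i^{t+1}=\frac{\lambda}{\overline w^t}\;x_i^t\underline h_i^t\left(1-\frac{r(\overline h_i^{t+1}-1)}{\underline h_i^{t+1}}\right)^{-1}.$$

*Proof.* Multiply the second equation in (1) by $h_{ij}$ and sum over $j$. Since $(1-r)w_{ij}h_{ij}=\lambda h_{ij}-rw_{ij}$, we get
$$x_i^{t+1}\underline h_i^{t+1}=rx_i^{t+1}\overline h_i^{t+1}+\frac\lambda{\overline w^t}x_i^t\underline h_i^t-rx_i^{t+1}.$$
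Rearranging gives the claim. ∎

Thus the weighted frequency of an allele follows a multiplicative update driven by its *independent* payoff in the game $(h_{ij})$. Correlation affects only the learning rate.

From now on, choose $\lambda\in[1-s,1+s]$ so that $\mathbb Eh_{ij}=1$. This value exists and is unique, since the expectation decreases in $\lambda$, is at least one at $1-s$, and is at most one at $1+s$. Then $h_{ij}=h(a_{ij})$, where
$$h(a)=\frac r{\lambda-1+r}\left(1+(s+\alpha)\frac a{1-\alpha a}\right),\qquad \alpha=\frac{s(1-r)}{\lambda-1+r}.\tag{3}$$
Define the *leader* $K$, its best partner $J$, and the best partner $I$ of $J$:
$$K=\arg\max_i\sum_jh_{ij},\qquad J=\arg\max_jw_{Kj},\qquad I=\arg\max_iw_{iJ}.$$

**Theorem 2.** *Under (2), the SR dynamics satisfies the following w.h.p.*

1. *We have $x_K^t=1-o(1)$ whenever $\sqrt m\ln m\le st\le m^{3/2}$.*
2. *As $t\to\infty$, $P^t$ converges to the point distribution on $(I,J)$, which is a strict Nash equilibrium.*

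The proof is in Appendices A and B. Informally, the columns stay almost uniform while the rows grow at rates given by their sums in $(h_{ij})$. Once a row reaches frequency about $\ln m/m$, it promotes the columns that suit it, and they promote it in return. This feedback lets the leader sweep before any other row can. The leader then stays dominant long enough for $J$ to acquire a permanent advantage.

## 4 Analysis of the RS dynamics

**Proposition 3.** *Started from the same product distribution, the SR and RS dynamics have the same marginals in every generation. In particular, Theorem 2 holds for RS.*

*Proof.* Since $\mathcal RP^0=P^0$, we have $\mathcal R(\mathcal{SR})^tP^0=(\mathcal{RS})^tP^0$, and $\mathcal R$ preserves marginals. A distribution converges to a point if and only if both of its marginals do. ∎

Table 4 of Meir and Parkes lists different marginals for the two dynamics. Its RS entries, however, are those produced by two rounds of selection without recombination.

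## 5 Convergence and Equilibrium

In this section we consider the uniform model, under either SR or RS.

### 5.1 A threshold for agreement

Let $Y$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define
$$\Psi(\varsigma)=\mathbb E\left[\frac1{\Phi(Y)+e^{\varsigma^2/2-\varsigma Y}\,\Phi(\varsigma-Y)}\right].$$
The denominator equals $\mathbb E_{Y'}\max\{1,e^{\varsigma(Y'-Y)}\}$ for an independent copy $Y'$ of $Y$. Hence $\Psi$ decreases strictly from $\Psi(0)=1$ to $\Psi(\infty)=0$.

**Theorem 4.** *Assume (2), and suppose that*
$$\frac{s(1-r)}r\sqrt{\tfrac8{15}\ln n}\;\longrightarrow\;\varsigma\in[0,\infty].$$
*Then the probability that the population dynamics and MWUA converge to the same genotype tends to $\Psi(\varsigma)$.*

*Proof.* Apply Theorem 2 twice, with recombination rates $r$ and $1$. Let $K$ and $K'$ be the two leaders. If they coincide, so do the limits.

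Both leaders are determined by the multisets of entries in the rows. Given these multisets, the rows are permuted independently and uniformly. So if $K\ne K'$, their best columns coincide with probability $1/m$. It therefore suffices to find the limit of $\Pr(K=K')$. We may assume $\alpha>0$.

By (3), $K'$ maximizes the row sum of $a$, and $K$ maximizes the row sum of
$$\frac a{1-\alpha a}=a+\alpha a^2+O(\alpha^2).$$
Split this function into its projection on affine functions in $L^2(\nu_*)$ and a remainder. Let $X_i$ and $Y_i$ be the standardized row sums of $a$ and of the remainder. They are uncorrelated. Since $\operatorname{Var}a=1/3$ and $\operatorname{Var}a^2=4/45$,
$$K'=\arg\max_iX_i,\qquad K=\arg\max_i(X_i+\chi Y_i),\qquad \chi=\sqrt{4/15}\,\alpha\,(1+O(\alpha)).$$
Averaging (3) gives $r/(\lambda-1+r)=1+O(\alpha)$. Hence $\chi\sqrt{2\ln n}\to\varsigma$.

By the Gaussian coupling we may take all $X_i,Y_i$ to be independent standard normals. This preserves both maximizers w.h.p., since the gap between the top two of $n$ normals is of order $1/\sqrt{\ln n}$. Define $b\sim\sqrt{2\ln n}$ by $n\varphi(b)=b$. The density of $b(X_i-b)$ is then $n^{-1}e^{-x-x^2/2b^2}$.

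Suppose first that $\varsigma<\infty$. Let $\Pi(x,y)$ be the probability that a fresh row beats a row with $(X,Y)=(b+x/b,y)$ in at least one of the two scores. Then
$$\Pr(K=K')=\iint e^{-x-x^2/2b^2}\varphi(y)\,(1-\Pi(x,y))^{n-1}\,dx\,dy,$$
and
$$n\Pi(x,y)\to e^{-x}\,\mathbb E\max\{1,e^{\varsigma(Y'-y)}\}.$$
The integrand is at most $\varphi(y)$ times the density of $b(\max_iX_i-b)$, which converges to the Gumbel density. By generalized dominated convergence we may pass to the limit. Integrating over $x$ gives $\Psi(\varsigma)$.

Now suppose that $\varsigma=\infty$, and let $Z_i=(X_i+\chi Y_i)/\sqrt{1+\chi^2}$. Both $b(Z_K-b)$ and $b(X_{K'}-b)$ are tight, and $Y_{K'}$ is standard normal. Thus
$$b(Z_{K'}-b)\le-c(\chi b)^2+O_{\Pr}(1+\chi b)\to-\infty,$$
so $K\ne K'$ w.h.p. ∎

Combining the last case with the first part of Theorem 2, we get the following lower bound.

**Corollary 1.** *Fix any $r\in(0,1)$ and any $s\in(0,c_0r]$. W.h.p., the population and MWUA are at total variation distance $1-o(1)$ in generation $\lceil\sqrt m\ln m/s\rceil$, and they converge to different genotypes.*

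### 5.2 The game that sex plays

With $\alpha$ as in (3), define
$$\widetilde w_{ij}=1+s\,\frac{a_{ij}-\alpha}{1-\alpha a_{ij}}.$$
The transformation of $a_{ij}$ is an increasing bijection of $[-1,1]$. Hence $W$ and $\widetilde W$ have the same pure equilibria.

**Corollary 2.** *Under (2), the population dynamics on $W$ and MWUA on $\widetilde W$ converge w.h.p. to the same genotype.*

*Proof.* The transformed entries have density $\frac12(1+O(\epsilon))$, so Theorem 2 applies to $\widetilde W$ with $r=1$. By (3), $\widetilde w_{ij}$ is an increasing affine function of $h_{ij}$. The two processes therefore have the same $K$, $J$ and $I$. ∎

## 6 Discussion

**Is there a bound in terms of $s/r$?** For $O(1/s)$ generations, approximation by the product dynamics is classical. Corollary 1 shows that no bound vanishing with $s/r$ holds uniformly in time and in the number of alleles. This remains true if we fix the uniform start and exclude any fixed fraction (less than one) of the matrices. The conditional payoffs in Meir and Parkes' correspondence thus cannot be replaced by independent ones without changing the outcome.

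**What does the correlation reward?** MWUA first promotes the allele with the highest average fitness, which is the mixability of Livnat et al. [2008]. Sex ranks alleles by the average of $a+\alpha a^2+\cdots$. It rewards variance as well, because a good combination survives for about $1/r$ generations. For fixed $s$ and $r<1$, the Gaussian representation above gives $X_K\sim\sqrt{2\ln n/(1+\chi^2)}$. So $n^{\chi^2/(1+\chi^2)+o(1)}$ alleles are more mixable than the one that sweeps.

**Conclusions.** On the matrices we consider, MWUA predicts the outcome of sex up to the scale $s(1-r)/r\asymp1/\sqrt{\ln n}$. Beyond that scale it must be given a different game. Our statements are asymptotic, and we have not optimized the constants or the slow rates of convergence. The proof does not cover square matrices, where both genes move on the same time scale. Finding the threshold there, and for more than two genes, are natural next steps.

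## Appendix A. The First Sweep

We rescale time to $\tau=st$ and extend sequences as step functions. An integral without limits runs from $0$ to the current time. Let $\Lambda=(\ln m)^{1/4}$.

**Proposition 5.** *W.h.p. there is a time $\tau_2=O(\sqrt{m\ln m})$ at which $x_K=1-o(1)$ and $y_j\propto\exp(f(a_{Kj})+o(1))$ uniformly in $j$, where $\Lambda/2\le f'\le2\Lambda$.*

Unless called absolute, the constants $C,c>0$ may depend on $\kappa$ and on the constant $z_0$ introduced below. An event is *very likely* if its failure probability is smaller than every power of $1/m$. By (2), we may intersect such events over all rows, columns, and generations up to polynomial time.

### A.1 The response of one allele

Write $\pi(f)$ for the integral of $f$ against a measure $\pi$ on $[-1,1]$. Let $w(a)=1+sa$ and $\mathcal S\pi=w\pi/\pi(w)$. An *input* is a sequence $\nu$ of probability measures. Its *output* $U[\nu]$ is defined by
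$$\pi^0=\nu^0,\qquad \pi^{t+1}=r\nu^{t+1}+(1-r)\mathcal S\pi^t,\qquad U[\nu]^t=\sum_{t'<t}\ln\pi^{t'}(w).$$

Row $i$ has input $\nu_i=\sum_jy_j\delta_{a_{ij}}$, and column $j$ has input $\mu_j=\sum_ix_i\delta_{a_{ij}}$. By (1), the corresponding $\pi$ is the conditional law of $a_{ij}$ among carriers of that allele. Therefore
$$x_i\propto e^{u_i},\quad u_i=U[\nu_i],\qquad\qquad y_j\propto e^{v_j},\quad v_j=U[\mu_j].$$

The probability measure $\pi_*=(r+(1-r)h)\nu_*$ satisfies $\mathcal S\pi_*=h\nu_*$. It is thus a fixed point of the recursion with constant input $\nu_*$. Set
$$\phi=\frac{r(h-1)}{s\,\pi_*(h)}.$$
By (3), $\nu_*(\phi)=0$, $h=1+O(\epsilon)$ and $\phi'=1+O(\epsilon)$.

For a signed measure $\zeta$ of mass zero, let $\|\zeta\|=\sum_{q\ge1}2^{-q}|\zeta(a^q)|$. Expanding (3) in powers of $a$ gives $|\zeta(\phi)|\le C\|\zeta\|$ and $|\zeta(h)|\le C\epsilon\|\zeta\|$.

Call a nonnegative sequence *regular* if it is nondecreasing, or changes by a factor within $e^{\pm3s}$ per generation, or is a sum of such sequences. Allele frequencies are regular.

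**Lemma 1.** *Let $\nu,\nu'$ be inputs within distance $\eta$ of $\nu_*$. Suppose $\|\nu-\nu'\|\le D$ with $D$ regular, and let $V=U[\nu]-U[\nu']$. Then, with absolute constants,*

(a) $\displaystyle |V(\tau)-V(\tau')|\le C\int_{\tau'}^\tau D$;

(b) $\displaystyle \Big|V(\tau)-V(\tau')-\int_{\tau'}^\tau(\nu-\nu')(\phi)\Big|\le C\epsilon\Big(D(\tau)+D(\tau')+\eta\int_{\tau'}^\tau D\Big)$.

*For a family of pairs of inputs, both bounds hold in any weighted $\ell_2$ norm, provided that $D$ bounds that norm of the vector of distances.*

*Proof.* Selection maps the moments $M_q$ of $\pi$ to $M_q+s(M_{q+1}-M_1M_q)/(1+sM_1)$. Thus $\mathcal S$ is $(1+Cs)$-Lipschitz, and $(1-r)(1+Cs)\le1-r/2$. Consequently
$$\|\pi^t-\pi'^t\|\le(1-r/2)^tD^0+r\sum_{1\le t'\le t}(1-r/2)^{t-t'}D^{t'}\le CD^t.$$
This proves (a). Comparison with the fixed point likewise gives $\|\pi^t-\pi_*\|\le C\eta_t$, where $\eta_t=\eta+(1-r/2)^t$.

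The calculation in Proposition 1 shows that $U[\nu]+\ln\pi(h)$ increases from generation $t-1$ to generation $t$ by
$$\ln\lambda-\ln\left(1-s\,\nu^t(\phi)\,\frac{\pi_*(h)}{\pi^t(h)}\right).$$
Here $\nu^t(\phi)=O(\eta)$. The last ratio is $1+O(\epsilon\eta_t)$, and differs between the two inputs by $O(\epsilon D^t)$. So the two increments differ by $s(\nu^t-\nu'^t)(\phi)+O(s\epsilon\eta_tD^t)$.

Now sum over $t$. The endpoint terms $\ln\pi(h)$ and the shift of the sum by one generation contribute $O(\epsilon(D(\tau)+D(\tau')))$. By regularity, so does the geometric part of $\eta_t$. This proves (b).

Each error is bounded by a fixed nonnegative linear combination of the distances. The statement for families thus follows from Minkowski's inequality. ∎

Part (a) uses only the inputs strictly before $\tau$, which allows induction over generations. We also use an elementary fact about normalization. If $p\propto e^u$ and $p'\propto e^{u'}$ are distributions with $|u-u'|_\infty\le1$, then
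$$|p_i-p_i'|\le Cp_i'\Big(|u_i-u_i'|+\sum_kp_k'|u_k-u_k'|\Big).\tag{4}$$

### A.2 Typical matrices

Let $\nu_i^0=\frac1m\sum_j\delta_{a_{ij}}$ and $\gamma_i=\nu_i^0(\phi)$. Relabel the rows so that $\gamma_1>\gamma_2>\cdots$. The leader is now row $1$. Put
$$\sigma^2=\nu_*(\phi^2),\quad \Gamma=\sigma\sqrt{\frac{2\ln n}m},\quad \beta=1-\kappa^{-1/2},\quad G=(1-\beta)\Gamma,\quad \omega=m^{-\beta/100}.$$
Note that $\sigma\asymp1$ and $0<\beta<0.3$. Define
$$\xi_i(\tau)=\frac1n\exp\left(\tau\gamma_i-\frac{\sigma^2\tau^2}{2m}\right).$$
This approximates the frequency of row $i$ if the columns are held uniform. A row is *heavy* at time $\tau$ if $\xi_i(\tau)>1/m$, and *light* otherwise.

**Lemma 2.** *W.h.p. there are $T=(2\beta+o(1))\ln n/\Gamma$ and $z\in(0,1)$ with the following properties.*

1. *$\sigma^2\xi_1(T)=2G^2/z$ and $\sigma^2\xi_2(T)=2G^2z$. Both $\ln\xi_1$ and $\ln\xi_2$ have derivative $(1+o(1))G$ at $T$.*
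2. *For all $\tau\le T$, we have $\sum_i\xi_i=1+o(1)$ and $|\xi|_2\le\omega^{50}/\sqrt m$, and at most $m^{o(1)}$ rows are heavy.*
3. *$\|\nu_i^0-\nu_*\|\le C\Gamma$ for all $i$.*

*Moreover, $\frac2\beta\ln(1/z)$ converges in law to a standard exponential.*

*Proof.* Item 3 is Hoeffding's inequality for the moments $q\le m$. Here and below, higher moments contribute an exponentially small amount.

Write $\tau=2b\ln n/\Gamma$. For bounded $b$, the Gaussian coupling gives
$$\xi_i=(1+o(1))\,n^{-1-b^2+2bZ_i/\sqrt{2\ln n}}.$$
The top two $Z_i$ are $(1+o(1))\sqrt{2\ln n}$, and their gap times $\sqrt{2\ln n}$ is asymptotically exponential. Thus $\xi_1,\xi_2=n^{-(1-b)^2+o(1)}$. Since $G^2=n^{-(1-\beta)^2+o(1)}$, the equation $\sigma^2\sqrt{\xi_1\xi_2}=2G^2$ has a solution with $b=\beta+o(1)$. This gives item 1 and the law of $z$.

For the Gaussian expression, $\mathbb E\sum_i\xi_i=1$ and $\mathbb E\sum_i\xi_i^2=n^{-1+2b^2}$. Also $mn^{-1+2\beta^2}\sim n^{-\beta(2-3\beta)}$, where $2-3\beta>1$. Apply the inequalities of Chebyshev and Markov on a grid of values of $b$ with spacing $1/\ln^2n$. Between grid points each $\xi_i$ changes by a factor $1+o(1)$, which gives the first two claims of item 2. Finally, a heavy row must have $Z_i\ge(1-o(1))\sqrt{2\ln n}$, and there are $n^{o(1)}$ such rows. ∎

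These properties depend only on the multisets of entries in the rows. We condition on the multisets, so that the rows are independent uniform permutations. We also assume $z\in[z_0,1-z_0]$ for a fixed $z_0>0$. The probability that this excludes tends to zero with $z_0$.

Let $\bar u_i=U[\nu_i^0]$ be the output of the constant input $\nu_i^0$. By Lemma 1(b), $\bar u_i=U[\nu_*]+\tau\gamma_i+o(1)$ for $\tau\le T$. Hence $e^{\bar u_i}\propto(1+o(1))\xi_i$. Define
$$E(\tau)=e^{-\Gamma(T-\tau)/400},\qquad N(\tau)=1+\sqrt{\ln m}\,E(\tau).$$
On $[0,T]$ we have $\omega\le E\le1$. Concavity of $\ln\xi_1$ gives $\xi_i\le C\Gamma^2E^2$ for all $i$. In particular, the heavy rows have total weight at most $m^{-1+o(1)}$.

Write $|\zeta|_\xi^2=\sum_i\xi_i\zeta_i^2$, with weights taken at the current time. A norm of a vector of measures means that norm of the vector of their $\|\cdot\|$ values.

**Lemma 3.** *Very likely, for all generations up to $T$, all $\zeta\in\mathbb R^n$, and all zero-sum $\psi\in\mathbb R^m$,*
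$$\Big|\Big(\sum_j\psi_j\delta_{a_{ij}}\Big)_i\Big|_\xi\le CN|\psi|_2,\qquad \Big|\Big(\sum_i\xi_i\zeta_i(\delta_{a_{ij}}-\nu_i^0)\Big)_j\Big|_2\le CN|\zeta|_\xi.\tag{5}$$
*If heavy rows are omitted, $N$ can be replaced by $1$. If $\sum_i\xi_i\zeta_i=0$, then also*
$$\Big|\Big(\sum_i\xi_i\zeta_i\delta_{a_{ij}}\Big)_j\Big|_2\le C\sqrt{\ln m}\,|\zeta|_\xi.\tag{6}$$

*Proof.* Fix $q\le m$ and any unit vector $\psi$. Let $S_i=\sum_j\psi_j(a_{ij}^q-\nu_i^0(a^q))$. The coordinates of a uniformly permuted vector are negatively associated [Joag-Dev and Proschan, 1983]. So Hoeffding's exponential moment bound applies separately to the positive and negative parts of $\psi$. By Cauchy–Schwarz, $S_i$ is sub-Gaussian with an absolute constant.

Thus $\mathbb Ee^{uS_i^2}\le e^{Cu}$ for $0\le u\le c$. Taking $u=c\xi_i/\max\xi$ and using independence of the rows,
$$\Pr\Big(\sum_i\xi_iS_i^2>C(1+m\max\xi)\Big)\le e^{-3m}.$$
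A union bound over a $\frac12$-net of size $5^m$ shows that the matrix $\big(\sqrt{\xi_i}(a^q_{ij}-\nu_i^0(a^q))\big)$ has operator norm at most $CN$. For the light rows the same argument gives $C$. Apply this to the matrix and its transpose, and sum over $q$, to get (5). Item 3 of Lemma 2 then gives (6). ∎

Under the unconditioned law, Hoeffding's inequality shows that the following is also very likely.

**(P)** For all $i\ne k$, the empirical distribution function of the pairs $(a_{ij},a_{kj})_{j\le m}$ is within $m^{-1/3}$ of that of $\nu_*\otimes\nu_*$.

By integration by parts, (P) controls averages of $f_1(a_{ij})f_2(a_{kj})$ up to $Cm^{-1/3}$ times the product of the bounded-Lipschitz norms of $f_1$ and $f_2$.

**Lemma 4.** *Suppose that on an initial segment of $[0,T]$, a bounded function $X\ge0$ satisfies*
$$X\le\eta E+C\sqrt{\ln m}\int Y,\qquad\text{where}\quad Y=\frac Nm\int X.$$
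*Then $X\le C'\eta E$ on that segment.*

*Proof.* We have $\int E^k\le400E^k/(k\Gamma)$. So the integral operator on the right maps $E^k$ to at most $C_1(E^k/\sqrt{\ln m}+E^{k+1}/k)$. Comparing power series shows that $2\eta Ee^{2C_1E}$ is a supersolution for large $m$. Iterating the inequality bounds $X$ by this function. ∎

### A.3 The columns stay almost uniform

A *reduced population* is the SR dynamics, from the uniform start, on a row set $R$ that is either $\{2,\dots,n\}$ or this set minus one row. It is *calm* as long as
$$|u_i-\bar u_i|\le M:=2\ln(1/z_0)+2\qquad\text{for all }i\in R.$$

**Lemma 5.** *Very likely, every reduced population satisfies the following as long as it is calm and $\tau\le T$:*
$$\max_j|my_j-1|\le\omega^{45},\qquad\max_j\|\mu_j-\nu_*\|\le C\Gamma,\qquad\sum_{i\in R}\xi_ie^{u_i-\bar u_i}=1+o(1).$$

*Proof.* Calmness gives $x_i\asymp\xi_i$. Let $\bar\mu=\sum_ix_i\nu_i^0$ and $B=\max_j\|\mu_j-\bar\mu\|$.

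For each column $j$, build an auxiliary matrix $A'$ from $A=(a_{il})$. In every row $i$, exchange entry $j$ with entry $l_i$, where the $l_i$ are independent and uniform. Primes denote the population run on $A'$, with the dependence on $j$ suppressed. The matrix $A'$ has the law of $A$, so Lemma 3 applies to it.

The vector $(l_i)$ is independent of $A'$, and $a_{ij}=a'_{il_i}$. By Hoeffding's inequality, very likely
$$\Big\|\sum_ix_i'(\delta_{a_{ij}}-\nu_i^0)\Big\|\le|\mathbf x'|_2\ln m.\tag{7}$$
The vector $(l_i)$ is also independent of $A$. Conditioning on $A$, very likely
$$\Big|\Big(\sum_ix_i(\delta_{a'_{il}}-\delta_{a_{il}})\Big)_l\Big|_2\le CB+|\mathbf x|_2\ln m.\tag{8}$$
Indeed, the mean of this vector has entry $\bar\mu-\mu_j$ at $l=j$, and $(\mu_j-\mu_l)/m$ elsewhere. For each moment, row $i$ contributes an independent vector of norm at most $3x_i$. The bounded differences inequality gives (8).

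Let $X$ be the running maximum of $\max_j|v-v'|_2+\max_{j,l}|v_j-v_l|$, and let $Y=\frac Nm\int X$. Assume inductively that $X\le\omega^{46}$ before the current time. By (4), both $|\mathbf y-\mathbf y'|_2$ and $|y_j-y_l|$ are at most $CX/m$. Moreover,
$$\nu_i'-\nu_i=\sum_l(y_l'-y_l)\delta_{a'_{il}}+(y_j-y_{l_i})(\delta_{a_{il_i}}-\delta_{a_{ij}}).$$
Lemma 1(a) and (5) give
$$|u-u'|_\infty\le Cm^{-1/2}\int X=o(1),\qquad|u-u'|_\xi\le CY.$$
By (4), $x_i'=x_i+\xi_i\zeta_i$ with $|\zeta|_\xi\le CY$. Hence (7) gives $B\le CY+\omega^{49}/\sqrt m$. From (6) and (8),
$$|(\mu_l'-\mu_l)_l|_2\le C\big(\sqrt{\ln m}\,Y+\omega^{49}/\sqrt m\big).$$
Applying Lemma 1(a) to the columns, we obtain $X\le\omega^{48}+C\sqrt{\ln m}\int Y$. Lemma 4 yields $X\le C\omega^{47}$, which closes the induction.

The first claim follows. So does the second, since $B=o(\Gamma)$ and $\|\bar\mu-\nu_*\|\le C\Gamma$. Finally, (5) and Lemma 1(a) give $|u-\bar u|_\xi\le CNT\omega^{45}/\sqrt m=o(1)$. Together with calmness, this proves the third. ∎

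### A.4 Adding one allele

Primes now denote a reduced population on $R$. Unprimed quantities refer to the population on $R\cup\{k\}$, where $k\notin R$. Let $\tilde{\mathbf x}$ be $\mathbf x$ conditioned on $R$, and set
$$\tilde\mu_j=\sum_{i\in R}\tilde x_i\delta_{a_{ij}},\qquad\theta=\int x_k,\qquad\Theta=\int\theta.$$

**Lemma 6.** *Very likely, the following holds for all such $R$ and $k$. Suppose that up to a time $\tau\le T$ the reduced population is calm, and*
$$x_k\le2\omega^6,\qquad\Theta\le\ln^2m,\qquad\Gamma\int\Theta\le\Lambda^{3/2}E.\tag{9}$$
*Then up to that time:*

1. *$\max_{i\in R}|u_i-u_i'|=o(1)$ and $\max_j\|\tilde\mu_j-\nu_*\|\le m^{-1/2+o(1)}$.*
2. *Up to a common additive constant, $v_j=\theta\phi(a_{kj})+O(\omega^6)+e_j$, where $|e|_2=o(1)$.*
3. *$u_k-\bar u_k=\sigma^2\Theta+o(1)$, and*
$$\Theta''=x_k=(1+o(1))\,\xi_ke^{\sigma^2\Theta}.\tag{10}$$

*Proof.* First, $\theta^2=2\int\theta x_k\le4\omega^6\ln^2m$. Put $\varrho=x_k+1/n+\theta\omega^3\ln m$. This function is regular, and $\int\varrho\le\omega^{3-o(1)}$.

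*The direct effect.* Let
$$\hat v_j=U[x_k\delta_{a_{kj}}+(1-x_k)\mu_j'],\qquad\hat y_j\propto e^{\hat v_j}.$$
Lemma 1(b), with $D=2x_k$ and $\eta=C\omega^6$, gives
$$\hat v_j-v_j'=\theta\phi(a_{kj})+O(x_k+1/n+\omega^6\theta).\tag{11}$$
By Lemma 5, it follows that $m(\hat y_j-y_j')=\theta\phi(a_{kj})+O(\varrho)$. By (P),
$$\Big\|\sum_j(\hat y_j-y_j')\delta_{a_{ij}}\Big\|\le C\varrho\quad(i\in R),\qquad\sum_j(\hat y_j-y_j')\phi(a_{kj})=\sigma^2\theta+O(\varrho).\tag{12}$$
Let $\hat u_i=U[\sum_j\hat y_j\delta_{a_{ij}}]$. Write $|\cdot|_{\rm light}$ and $|\cdot|_{\rm heavy}$ for the restrictions of $|\cdot|_\xi$. Lemma 1(a), with (12) and the light version of (5), gives on $R$
$$|\hat u-u'|_\infty\le\omega^{3-o(1)},\qquad|\hat u-u'|_{\rm light}\le C(\Theta+\omega^{3-o(1)})/\sqrt m.$$

*The indirect effect.* Let $e$ be $v-\hat v$ minus its mean. Let $X$ be the running maximum of $|e|_2$, and let $Y=\frac Nm\int X$. Assume inductively that $X\le E$ before the current time. Then $|\mathbf y-\hat{\mathbf y}|_2\le CX/m$, and hence
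$$|u-\hat u|_\infty\le Cm^{-1/2}\int X=o(1),\qquad|u-\hat u|_\xi\le CY\le C'/\sqrt m.\tag{13}$$
Write $\tilde x_i=x_i'+\xi_i\zeta_i$. By (4) and the bound on the weight of the heavy rows,
$$|\zeta|_\xi\le CY+C\frac{\Theta+\omega^{3-o(1)}}{\sqrt m},\qquad|\zeta|_{\rm heavy}\le CY+\frac{\omega^{3-o(1)}}{\sqrt m}.$$

The inputs of $v_j$ and $\hat v_j$ differ by $(1-x_k)\sum_i\xi_i\zeta_i\delta_{a_{ij}}$. Apply Lemma 1(b) in $\ell_2$, with $\eta=C\omega^6$ and, by (6), the constant bound $D=m^{-1/2+o(1)}$. The error term is at most $\omega^{6-o(1)}$.

In the main term, subtracting the mean over $j$ replaces $\delta_{a_{ij}}$ by $\delta_{a_{ij}}-\nu_i^0$. Applying (5) separately to the light and heavy rows bounds the integrand by $C(|\zeta|_\xi+N|\zeta|_{\rm heavy})$. Therefore
$$X\le\omega^2+Cm^{-1/2}\int\Theta+C\int NY\le C\Lambda^{-1/2}E+C\sqrt{\ln m}\int Y.$$
Lemma 4 gives $X=o(E)$, which closes the induction. Items 1 and 2 follow from these bounds, (11) and Lemma 5.

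*The added allele.* The vector $\mathbf y'$ is independent of the arrangement of row $k$. By the sub-Gaussian bound in the proof of Lemma 3, very likely
$$\Big\|\sum_j(y_j'-1/m)\delta_{a_{kj}}\Big\|\le|\mathbf y'-\mathbf 1/m|_2\ln m.$$
While the reduced population is calm, the right side is at most $\omega^{44}/\sqrt m$. So $U[\sum_jy_j'\delta_{a_{kj}}]=\bar u_k+o(1)$.

Now apply Lemma 1(b) with $D=C(\theta+\varrho)$ and $\eta=\omega^{3-o(1)}$. By (12), replacing $\mathbf y'$ with $\hat{\mathbf y}$ adds $\sigma^2\Theta+o(1)$ to this output. By (13), replacing $\hat{\mathbf y}$ with $\mathbf y$ adds $o(1)$. Equation (10) follows from item 1 and the last claim of Lemma 5. It also holds between generations, since $\ln\xi_k$ and $\Theta$ change by $o(1)$ within a generation. ∎

### A.5 The race

**Lemma 7.** *In the full population, $x_1$ first reaches $\omega^6$ at a time $\tau_1\le T-c/\Gamma$. Lemma 6 applies up to $\tau_1$ with $k=1$ and $R=\{2,\dots,n\}$.*

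*Proof.* The function
$$F(\tau)=-2\ln\big(1-\hat ze^{-\hat G(T-\tau)}\big)\qquad\text{solves}\qquad F''=2\hat G^2\hat ze^{-\hat G(T-\tau)}e^F.$$
The right side increases in $F$, so we can compare solutions by integrating twice. By (10), Lemma 2 and concavity of $\ln\xi_i$, we have
$$\sigma^2\Theta\le F\tag{14}$$
as long as Lemma 6 applies and $F$ is finite. Here $\hat G=(1-o(1))G$. We can take $\hat z=z+o(1)$ if $k\ge2$, and $\hat z=1/z+o(1)$ if $k=1$.

*Without the leader.* Let $Q$ be the population on $\{2,\dots,n\}$, and let $Q_k$ also omit row $k$. We claim that up to time $T$, all these populations are calm and (9) holds for each pair $(Q_k,Q)$.

Suppose this is true up to some generation. Then (14) gives $\sigma^2\Theta\le\min\{M-2+o(1),CE\}$, and (10) gives $x_k\le C\Gamma^2E^2$. Thus (9) holds with room to spare. By items 3 and 1 of Lemma 6, $|u_i-\bar u_i|\le M-1$ in $Q$ and in every $Q_k$. One generation changes $u_i-\bar u_i$ and $\ln x_k$ by at most $3s$, so the claim extends to the next generation.

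*With the leader.* Now add row $1$ to $Q$. By (14), $\Theta\le CE$ up to time $T-C/\Gamma$, and after that time $E\ge c$. Together with (10), this shows that (9) persists as long as $\Theta\le\Lambda$.

On the window $[T-\Lambda/\Gamma,T]$, the function $\ln\xi_1$ is affine up to an error $O(\Lambda^2/\ln m)=o(1)$. Take $\hat G$ to be its slope at $T$, and take $\hat z=(1+1/z)/2>1$. Subtract from $F$ its tangent at the left end of the window. This tangent is $o(1)$ throughout the window, so we obtain a subsolution for $\sigma^2\Theta$ with zero initial data. It blows up at $T-\ln\hat z/\hat G$. Hence $\Theta$ reaches $\Lambda$ at a time $\tau_0\in[T-C/\Gamma,T-c/\Gamma]$.

After $\tau_0$, and while (9) holds, (10) gives both $\Theta''\ge c\Gamma^2e^{\sigma^2\Lambda}$ and $\Theta=O(\ln m)$. These cannot both hold for a further time $1/(\Gamma\ln^3m)$. Over such an interval $\Gamma\int\Theta$ grows by $o(1)$, so the last two conditions in (9) persist. Therefore $x_1$ reaches $\omega^6$ within this interval. ∎

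### A.6 Proof of Proposition 5

Continue with $k=1$. Let $\tau_2$ be the time of the first generation with $\theta\ge\Lambda$. We work up to time $\min\{\tau_2,\tau_1+\omega^{-4}\}\le T$.

For $\tau\le\tau_1$, put $f=\theta\phi$. For $\tau>\tau_1$, let $f(a)$ be $\theta(\tau_1)\phi(a)$ plus the increment of $U[x_1\delta_a+(1-x_1)\nu_*]$ since $\tau_1$. Regularity gives $x_1\le C\theta$ for $\tau\ge1$. Applying Lemma 1(b) to two values $a,a'$, with $D=2x_1|a-a'|$, yields
$$f'=(1+O(\epsilon))\theta\in[\theta/2,3\theta/2].$$

We claim that $\max_j\|\tilde\mu_j-\nu_*\|\le m^{-1/3}$ throughout. Up to $\tau_1$ this follows from Lemma 6. Assume it holds before the current time. By Lemma 1(a), the increments of $v_j$ and of $f(a_{1j})$ since $\tau_1$ differ by at most $C\omega^{-4}m^{-1/3}\le\omega^6$. Thus, up to a common constant,
$$v_j=f(a_{1j})+O(\omega^6)+e_j,\qquad|e|_2=o(1).\tag{15}$$
Let $\nu^f\propto e^f\nu_*$. Since $e^{C\Lambda}=m^{o(1)}$, (15) and (P) give
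$$\max_jy_j\le m^{-1+o(1)},\qquad\|\nu_1-\nu^f\|\le\omega^5,\qquad\|\nu_i-\nu_*\|\le\omega^5\quad(i\ne1).$$
Consider the increments since $\tau_1$ of $u_i-U[\nu_*]$ for $i\ne1$. By Lemma 1(a), they are uniformly $O(\omega)$. By (5) and item 3 of Lemma 2, their norm $|\cdot|_{\xi(\tau_1)}$ is at most $\omega^{-4}m^{-1/2+o(1)}$. By (4), $\tilde{\mathbf x}$ moves by $o(m^{-1/3})$ in $\ell_1$. This closes the induction.

The measure $\nu^f$ stochastically dominates the tilt of $\nu_*$ by $e^{\min(\theta,1)a/2}$. Hence $\nu^f(\phi)\ge c\min(\theta,1)$. Also $\|\nu^f-\nu_*\|\le C\min(\theta,1)$, and both constants are absolute. Let $\mathcal L=\ln(x_1/(1-x_1))$. If $c_0$ is small enough, Lemma 1(b) applied to $\nu_1$ and $\nu_*$ gives
$$\mathcal L(\tau)-\mathcal L(\tau')\ge c\int_{\tau'}^\tau\min(\theta,1)-C\qquad(\tau_1\le\tau'\le\tau).\tag{16}$$

In particular $x_1\ge c\omega^6$, so $\theta\ge c\omega^6(\tau-\tau_1)$. If time $\tau_1+\omega^{-4}/2$ is reached, then $\mathcal L$ has gained at least $c\omega^{-2}$, and $x_1\ge1/2$ from then on. Hence $\tau_2<\tau_1+\omega^{-4}$.

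Finally, once $\theta\ge1$, (16) gives $x_1(\tau')\le\min\{1,e^{\mathcal L(\tau_2)+C-c(\tau_2-\tau')}\}$. Integrating, we get $\Lambda\le C(1+\max\{\mathcal L(\tau_2),0\})$. Thus $x_1(\tau_2)=1-o(1)$. Together with (15), this proves the proposition. ∎

## Appendix B. After the Sweep

We now complete the proof of Theorem 2. Fix $0<\delta<\min\{\kappa-1,2-\kappa\}/20$. Define the *losses* $d_{ij}=1-a_{ij}$, and the conditional losses
$$L_i=\sum_jp_{ij}d_{ij}/x_i,\qquad L^j=\sum_ip_{ij}d_{ij}/y_j.$$
In one generation, $\ln(x_i/x_k)$ changes by $s(L_k-L_i)$ times a factor in $[1/2,2]$. The same holds for columns.

By (1), the ratio $\rho_{ij}=p_{ij}/(x_iy_j)$ is updated to $r+(1-r)(1+O(s))\rho_{ij}$. By (2), it therefore stays in $[1/2,2]$.

### B.1 Typical losses

By Chernoff bounds, the following hold w.h.p.

- **(T1)** For every $u\in[m^{-1+\delta},1]$, every row has at least $um/8$ losses of size at most $u$.
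- **(T2)** Every column has a loss of size at most $m^\delta/n$.
- **(T3)** For all $i\ne k$ and $q\ge\ln^2m$, the average of $d_{ij}$ over the $q$ best columns of row $k$ is at least $1/4$.

Call a column $j\ne J$ *risky* if some row $i\ne K$ has $\max\{d_{iJ},d_{ij}\}\le d_{KJ}$.

**Lemma 8.** *W.h.p.:*

1. *$d_{KJ}\ge m^{-1-2\delta}$, and $d_{Kj}-d_{KJ}\ge m^{-1-2\delta}$ for $j\ne J$.*
2. *$d_{iJ}-d_{IJ}\ge m^{-3\delta}/n$ for $i\ne I$, and $d_{Ij}\ge m^{-1-3\delta}$ for $j\ne J$.*
3. *Every risky column has $d_{Kj}\ge m^{1-\kappa-4\delta}$.*

*Proof.* Fix a row $k$ in place of $K$. Count violating configurations over all choices of the other indices. By (T1) and (T2), we may require $d_{kJ}\le m^{-1+\delta}$ and $d_{IJ}\le m^\delta/n$. In item 2 we may also require $I,i\ne k$, by item 1.

Up to constants, the expected counts for item 1 are $m^{-2\delta}$ and $m^\delta m^{-2\delta}$. Both counts for item 2 are $m^\delta m^\delta m^{-3\delta}$. For item 3 the count is
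$$m^2n\cdot m^{3(-1+\delta)}\cdot m^{1-\kappa-4\delta}=O(m^{-\delta}).$$

Each configuration involves at most two entries of row $k$, and these affect $\gamma_k$ by $O(1/m)$. Conditional on the configuration, Bernstein's inequality gives
$$\Pr\big(\gamma_k\ge(1-o(1))\Gamma\big)\le n^{-1+o(1)}.$$
The leader has such a score w.h.p. Summing over $k$ bounds the remaining failure probability by $m^{-\delta+o(1)}$. ∎

### B.2 The leader stays dominant

For $\tau\ge\tau_2$, let $\vartheta=\Lambda+\tau-\tau_2$. Let $\tau_3=m^{2-4\delta}$. We show by induction that $\int_{\tau_2}^\tau(1-x_K)\le1$ up to time $\tau_3$.

We have $L^j=d_{Kj}+O(1-x_K)$. So under the induction hypothesis, Proposition 5 gives
$$y_j\asymp\hat y_j\propto e^{F(a_{Kj})},\qquad F=f+\frac{\tau-\tau_2}s\ln w,\qquad\vartheta/2\le F'\le2\vartheta.$$

Suppose first that $\vartheta\le m^{1-\delta}$. By (T1), $\hat y_j\le C(\vartheta/m)e^{-\vartheta d_{Kj}/2}$. Hence $L_K\le C\ln\vartheta/\vartheta=o(1)$.

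Since $F$ is increasing, $\hat{\mathbf y}$ is a mixture of the uniform distributions on the $q$ best columns of row $K$. Those with $q<\ln^2m$ have total weight at most $Cm^{-\delta}\ln^2m$. By (T3), $L_i\ge c$ for all $i\ne K$. The odds $(1-x_K)/x_K$ start at $o(1)$ and thus decay at a constant exponential rate, reaching $\exp(-cm^{1-\delta})$.

For larger $\vartheta$, use
$$\hat y_j/\hat y_J\le e^{-\vartheta(d_{Kj}-d_{KJ})/2}.\tag{17}$$
This gives $L_K\le C(d_{KJ}+\ln m/\vartheta)\le m^{-1+2\delta}$. Losses are nonnegative, so up to $\tau_3$ the odds grow by a factor of at most $\exp(2m^{1-2\delta})$. They remain exponentially small. This closes the induction and proves the first part of Theorem 2.

By (17) and Lemma 8, we also have
$$\int_0^{\tau_3}(1-y_J)\le m^{1+3\delta}.\tag{18}$$
At time $\tau_3$, we have $1-p_{KJ}\le e^{-\sqrt m}$, and every risky column satisfies
$$y_j/y_J\le\exp(-cm^{3-\kappa-8\delta}).\tag{19}$$

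### B.3 The final genotype

Let $\tau_4=nm^{1+7\delta}$ and $\mathcal I=\{i:d_{iJ}\le d_{KJ}\}$. We show by induction that on $[\tau_3,\tau_4]$, the rows outside $\mathcal I$ and the columns other than $J$ have total frequency at most $m^{-10}$.

Under this hypothesis, $L_i=d_{iJ}+O(m^{-10})$ for every row. So for $i\notin\mathcal I$, the ratio $x_i/x_K$ grows by a factor of at most $1+o(1)$.

If $j\ne J$ is not risky, every $i\in\mathcal I$ has $d_{ij}\ge d_{KJ}\ge d_{iJ}$. Hence $L^j\ge L^J-O(m^{-10})$, and $y_j/y_J$ also grows by a factor of at most $1+o(1)$.

For the risky columns we use the no-regret property of the rows. Let $\overline L=\sum_{ij}p_{ij}d_{ij}$. By (1),
$$\ln n\ge\ln(nx_I)\ge\int\big(\overline L/2-2L_I\big).$$
We have $L_I\le d_{IJ}+4(1-y_J)$, so (T2) and (18) give $\int\overline L\le Cm^{1+8\delta}$. After $\tau_3$ we have $L^J\le2\overline L$. Therefore $\ln(y_j/y_J)$ can increase by at most $Cm^{1+8\delta}$. This is negligible in (19), because $16\delta<2-\kappa$. All the frequencies in question thus stay exponentially small, which closes the induction.

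For $i\ne I$, Lemma 8 gives $L_i-L_I\ge m^{-3\delta}/n-8(1-y_J)$ at all times. Integrating from $0$ to $\tau_4$,
$$\ln(x_I/x_i)\ge\tfrac12m^{1+4\delta}-Cm^{1+3\delta}.$$
Hence $1-p_{IJ}\le e^{-m^{1/3}}$ at time $\tau_4$.

By (T2) and Lemma 8, every other loss in row $I$ or column $J$ exceeds $d_{IJ}$ by at least $m^{-3}$. So $(I,J)$ is a strict Nash equilibrium. While $1-p_{IJ}\le m^{-10}$, all ratios $x_i/x_I$ and $y_j/y_J$, for $i\ne I$ and $j\ne J$, decrease geometrically. This condition therefore persists, and $p_{IJ}\to1$. ∎
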